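# A QUANTITATIVE INTEGRALITY THEOREM FOR SURROGATE DUALITY IN BOUNDED INTEGER PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Karwan and Rardin proved that if the surrogate dual of an integer program over a finite set never improves on the linear programming bound, then that bound is always exact. This paper makes their theorem quantitative. Among cost vectors with entries in $[-1,1]$, let $\gamma$ be the largest improvement of the surrogate dual over the lagrangian dual, and let $\Gamma$ be the largest lagrangian duality gap. For feasible 0–1 programs in $n$ variables we prove that $\Gamma\le(2n-1)\gamma$, and that the constant is best possible for every $n$. For feasible pure integer programs with variables in $\{0,\dots,U\}$, we show that the best constant is the reciprocal of a lattice distance, up to a factor polynomial in $n$ and $U$. It equals $n^{(1/2+o(1))n}$ for every fixed $U\ge2$. The same results hold with the linear programming bound, variable bounds included, in place of the lagrangian bound.

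*Key words:* Integer Programming, Surrogate Duality, Lagrangian Duality, Integrality Property, Duality Gap.

## 1. Introduction

Consider the family of integer programs

$$(P)\qquad p(c)=\max\{cx: Ax\le b,\ x\in S\},$$

where the cost vector $c$ ranges over $\mathbb R^n$. Throughout, $S\subset\mathbb R^n$ is finite and the feasible set $F=\{x\in S:Ax\le b\}$ is nonempty. Since all cost vectors are considered, maximizing rather than minimizing is only a convention. The surrogate and lagrangian duals are

$$(D_S)\qquad s(c)=\min_{v\ge0}\ \max\{cx: v(Ax-b)\le0,\ x\in S\},$$

$$(D_L)\qquad \ell(c)=\min_{u\ge0}\ \max\{cx-u(Ax-b): x\in S\}.$$

Write $[T]$ for the convex hull of a set $T$, and let

$$Q=\{x\in[S]:Ax\le b\}.$$

Greenberg and Pierskalla [11] showed that $p\le s\le\ell$, and Geoffrion [10] that $\ell(c)$ is the maximum of $cx$ over $Q$.

To treat the lagrangian and linear programming bounds together, fix any polytope $R\supseteq Q$ and let $r(c)=\max\{cx:x\in R\}$. The two main choices for $R$ are $Q$ itself and the feasible region of the linear programming relaxation. With $\|\cdot\|$ denoting the maximum norm, define

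$$\Delta(c)=r(c)-s(c),\qquad \gamma=\max_{\|c\|\le1}\Delta(c),\qquad \Gamma=\max_{\|c\|\le1}\,\bigl(r(c)-p(c)\bigr).$$

Thus $\gamma$ is the most that the surrogate dual gains over the bound $r$, and $\Gamma$ is the most that there is to gain. By norm duality, $\Gamma$ is also the $\ell_1$ Hausdorff distance between $R$ and the integer hull $[F]$. Clearly $0\le\gamma\le\Gamma$.

The integrality theorem of Karwan and Rardin [13, Theorem 2.3] says, for the linear programming bound, that $\gamma=0$ implies $\Gamma=0$. It leaves open the possibility that a relaxation is very weak while every surrogate improvement on it is negligible.

Later work on the size of the improvement has mainly bounded it from above. Crama and Mazzola [5] showed that for multidimensional knapsack problems it is at most the largest cost coefficient. Bodur, Del Pia, Dey, Molinaro and Pokutta [4] showed that for packing problems all aggregation cuts together gain at most a factor of two over a preprocessed linear program. Dokka, Letchford and Mansoor [8] observed computationally that the surrogate bound tends to be strong only on small multidimensional knapsack instances. A wider review is given by Müller et al. [14]. We know of no earlier quantitative lower bound on $\gamma$ in terms of $\Gamma$. We give such bounds here, with no restriction on the number of constraints or on the signs and sizes of their coefficients.

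Section 2 treats an arbitrary finite $S$ and weakens the hypothesis $\gamma=0$ to $\gamma<\kappa$, where $\kappa>0$ depends only on $S$. The conclusion is that the surrogate dual has no duality gap for any cost vector. Section 3 contains the main result: if $S\subseteq\{0,1\}^n$ and $R\subseteq[0,1]^n$, then

$$\Gamma\le(2n-1)\gamma,$$

and no smaller constant is valid. Section 4 treats pure integer programs with $S$ and $R$ contained in $[0,U]^n$. It shows that the best constant jumps from $2n-1$ to $n^{(1/2+o(1))n}$ when the variables are allowed a third value.

## 2. Approximate integrality properties

We begin with the result to be strengthened.

**Theorem 2.1** (Karwan and Rardin [13]). *If the surrogate dual and the linear programming relaxation of $(P)$ have equal values for every cost vector, then every extreme point of the relaxation belongs to the finite set $S$.*

Some further notation is needed. The $j$th unit vector is $e_j$, the all-ones vector is $\mathbf 1$, and $\operatorname{dist}$ denotes distance in the $\ell_1$ norm.

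**Definition.** A set $T\subseteq S$ is a *witness* if $[T]\cap Q\ne\emptyset$.

The next lemma is known in substance. It is the stopping rule of the surrogate multiplier algorithm of Banerjee [2] and of Karwan and Rardin [13, Section 5], written in primal form.

**Lemma 2.2.** *For every $c$,*

$$s(c)=\max_{T\text{ a witness}}\ \min_{x\in T}cx.$$

**Proof.** For real $t$ let $S_t=\{x\in S:cx\ge t\}$. We have $s(c)<t$ exactly when some $v\ge0$ satisfies $v(Ax-b)>0$ for all $x\in S_t$. By the theorem of the alternative, this happens exactly when no point of $[S_t]$ satisfies $Ax\le b$. Hence $s(c)\ge t$ if and only if $S_t$ is a witness. The formula follows because every subset of $S$ containing a witness is a witness. ∎

We call a witness *optimal* for $c$ if it attains the maximum. The following consequences will be used repeatedly.

(a) The function $s$ is continuous and positively homogeneous. Hence

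$$cy\le s(c)+\Delta(c)\le s(c)+\gamma\|c\|\qquad\text{for all }y\in R.\tag{1}$$

(b) There is a point $y\in Q$ with $cy\ge s(c)$. Any $y\in[T]\cap Q$ will do, where $T$ is an optimal witness.

(c) If $S\subseteq\{0,\dots,U\}^n$ and $c$ is integral, then $s(c)$ is an integer and $0\le s(c+e_j)-s(c)\le U$.

Our arguments will produce integer points close to $Q$. The next lemma will be used to show that they lie in $Q$.

**Lemma 2.3.** *If $z\notin Q$, then there is a nonempty $T\subseteq S$ such that*

$$0<\operatorname{dist}(z,[T])\le\operatorname{dist}(z,Q)+\gamma.$$

**Proof.** Choose a vector $a$ with $az>\beta$, where $\beta=\max\{ax:x\in Q\}$, and let $T=\{x\in S:ax\le\beta\}$. Then $F\subseteq T$ and $z\notin[T]$. Every witness meets $T$, since $ax>\beta$ throughout $[S\setminus T]$.

By norm duality there is a $c$ with $\|c\|\le1$ and

$$\max_{x\in T}cx=cz-\operatorname{dist}(z,[T]).$$

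Lemma 2.2 gives $s(c)\le cz-\operatorname{dist}(z,[T])$. On the other hand, $r(c)\ge cz-\operatorname{dist}(z,Q)$. The result follows from $r(c)-s(c)\le\gamma$. ∎

**Theorem 2.4.** *For every finite $S$ there is a $\kappa>0$, independent of $A$, $b$ and $R$, such that $\gamma<\kappa$ implies $s(c)=p(c)$ for all $c$. In particular, $\gamma<\kappa$ implies $\Gamma=\gamma$.*

**Proof.** The hyperplanes $\{c:cx=cx'\}$, for distinct $x,x'\in S$, divide $\mathbb R^n$ into finitely many open cones. Choose $\rho>0$ so that each such cone $K$ contains a box $\{c:\|c-c_K\|\le\rho\}$ lying in $[-1,1]^n$. Choose $\delta_0>0$ no larger than any positive distance $\operatorname{dist}(z,[T])$ with $z\in S$ and $\emptyset\ne T\subseteq S$. Put $\kappa=\delta_0/(1+1/\rho)$ and suppose that $\gamma<\kappa$.

All vectors in one cone $K$ order the points of $S$ in the same way. By Lemma 2.2 there is therefore a $z\in S$ with $s(c)=cz$ throughout $K$. Take $y\in Q$ with $c_Ky\ge c_Kz$, and let $d$ be the vector of signs of $y-z$. By (1),

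$$\rho\|y-z\|_1\le(c_K+\rho d)(y-z)\le\gamma.$$

Thus $\operatorname{dist}(z,Q)+\gamma<\delta_0$, and Lemma 2.3 forces $z\in Q$. So $z\in F$ and $s=p$ on $K$. The union of the cones is dense, and continuity completes the proof. ∎

Theorem 2.1 is the case $\gamma=0$. Its hypothesis makes the linear programming region bounded, so that region may be taken as $R$. Then $r=p$, which means $R=[F]$.

Theorem 2.4 says nothing once $\gamma$ reaches $\kappa$, which may be very small. The next two sections give bounds for all values of $\gamma$.

## 3. Gaps in 0–1 programs

In this section $S\subseteq\{0,1\}^n$ and $R\subseteq[0,1]^n$. For an index set $I$, let $\mathbf 1_I$ be its incidence vector and let $y(I)=\sum_{j\in I}y_j$. If $z\in\{0,1\}^n$ has $|z|$ ones, then

$$(2z-\mathbf 1)x=|z|-\|x-z\|_1\qquad\text{for all }x\in[0,1]^n.\tag{2}$$

We shall construct a feasible solution one coordinate at a time by changing the costs. Coordinate perturbations already appear in the proof of Theorem 2.1. Unit perturbations underlie the integrality criterion of Hoffman [12] and of Edmonds and Giles [9], and the recovery of optimal solutions from optimal values is the subject of Orlin, Punnen and Schulz [16]. Here the values come from the surrogate dual, and they agree with those of the relaxation only approximately.

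**Lemma 3.1.** (i) *If $c$ is integral and both $\Delta(c+e_j)$ and $\Delta(c-e_j)$ are less than $\frac12$, then*

$$s(c+e_j)=s(c)+1\qquad\text{or}\qquad s(c-e_j)=s(c).$$

(ii) *If $z\in\{0,1\}^n$ and $s(2z-\mathbf 1)>|z|-1$, then $z\in F$.*

**Proof.** (i) Otherwise (c) gives $s(c+e_j)=s(c)$ and $s(c-e_j)=s(c)-1$. Take $y\in Q$ with $cy\ge s(c)$. Applying (1) to $c+e_j$ gives $y_j<\frac12$, and applying it to $c-e_j$ gives $y_j>\frac12$.

(ii) By (2), an optimal witness for $2z-\mathbf 1$ contains no point other than $z$. Hence $\{z\}$ is a witness, that is, $z\in F$. ∎

Repeating the step in part (i) gives a criterion for the surrogate dual to be exact at a single cost vector.

**Theorem 3.2.** *Let $S\subseteq\{0,1\}^n$ and $Q\subseteq R\subseteq[0,1]^n$, and let $c$ be integral. If*

$$\Delta(c+d)<\tfrac12\quad\text{and}\quad\Delta(d)<\tfrac12\qquad\text{for all }d\in\{-1,0,1\}^n,$$

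*then $s(c)=p(c)$.*

**Proof.** Starting from $c$, apply Lemma 3.1(i) to the current cost vector for $j=1,\dots,n$ in turn. If the first alternative holds, add $e_j$ and put $z_j=1$. Otherwise subtract $e_j$ and put $z_j=0$. With $d=2z-\mathbf 1$, we end with

$$s(c+d)=s(c)+|z|.$$

Let $T$ be an optimal witness for $c+d$. By (2),

$$cx\ge s(c)+\|x-z\|_1\qquad\text{for all }x\in[T].\tag{3}$$

By Lemma 2.2, some $x\in T$ has $cx\le s(c)$. For this point, (3) gives $x=z$ and $cz=s(c)$.

It remains to show that $z$ is feasible. Take $y\in[T]\cap Q$. By (3) and (1), $\|y-z\|_1\le\Delta(c)<\frac12$. Therefore

$$s(d)\ge dy-\Delta(d)=|z|-\|y-z\|_1-\Delta(d)>|z|-1.$$

Lemma 3.1(ii) gives $z\in F$, so $p(c)\ge cz=s(c)$. ∎

The same construction finds feasible points on prescribed faces of the cube.

**Lemma 3.3.** *Suppose that $\gamma<\frac12$ and that some $y\in R$ satisfies $y(I)>|I|-1+\gamma$. Then some $x\in F$ has $x_j=1$ for all $j\in I$.*

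**Proof.** By (1), $s(\mathbf 1_I)>|I|-1$, so $s(\mathbf 1_I)=|I|$. Start from $\mathbf 1_I$, put $z_j=1$ for $j\in I$, and perform the steps of the preceding proof for $j\notin I$ only. All cost vectors involved have norm at most one, so Lemma 3.1(i) applies. We end with $s(2z-\mathbf 1)=|z|$, and $z\in F$ by Lemma 3.1(ii). ∎

We can now prove the main theorem.

**Theorem 3.4.** *If $S\subseteq\{0,1\}^n$, $F\ne\emptyset$ and $Q\subseteq R\subseteq[0,1]^n$, then*

$$\Gamma\le(2n-1)\gamma.$$

**Proof.** Assume $\Gamma>0$. Choose $c^*$ with $\|c^*\|=1$ and $y\in R$ such that $\Gamma=c^*y-p(c^*)$. Substituting $1-x_j$ for $x_j$ throughout the problem changes neither $\gamma$ nor $\Gamma$, so we may assume $c^*\ge0$. Then

$$\Gamma\le c^*(y-x)\le\sum_{j:\,x_j=0}y_j\qquad\text{for all }x\in F.\tag{4}$$

We distinguish three ranges of $\gamma$.

*Case 1: $\gamma<\frac14$.* Let $N\ge1$ be an integer with $(N+1)\gamma<\frac12$, and let $f_j$ be the fractional part of $Nc^*_j$. Obtain $c_j$ by rounding $Nc_j^*$ down if $y_j\le1-f_j$, and up otherwise. Then $c$ is integral and $\|c\|\le N$, so Theorem 3.2 provides an $x\in F$ with $cx=s(c)$. By (1), $c(y-x)\le N\gamma$.

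The product $(Nc_j^*-c_j)(y_j-x_j)$ is at most $f_jy_j$ when we round down, and at most $(1-f_j)(1-y_j)$ when we round up. In both cases it is at most $f_j(1-f_j)\le\frac14$. It vanishes at an index with $c_j^*=1$. Hence (4) gives

$$\Gamma\le\gamma+\frac{n-1}{4N}.\tag{5}$$

If $\gamma=0$, let $N\to\infty$. Otherwise take $N$ as large as possible. Then $3N\gamma\ge(N+2)\gamma\ge\frac12$, and (5) yields

$$\Gamma\le\gamma+\tfrac32(n-1)\gamma\le(2n-1)\gamma.$$

*Case 2: $\frac14\le\gamma<\frac12$.* Put $\theta=2\gamma$, so that $1-\theta\le\theta$. We must show that

$$\Gamma\le\gamma+(n-1)\theta.\tag{6}$$

Let $J=\{j:y_j>\theta\}$, and suppose first that $J$ is empty. If $y_1\le\gamma$, then (4) gives (6) for any $x\in F$. If $y_1>\gamma$, Lemma 3.3 provides an $x\in F$ with $x_1=1$, and (4) again gives (6).

Now let $J$ be nonempty. Choose an inclusion-maximal $I\subseteq J$ such that

$$s(\mathbf 1_J+\mathbf 1_I)=s(\mathbf 1_J)+|I|.$$

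Such a set exists because the empty set satisfies the equation. Put $c=\mathbf 1_J+\mathbf 1_I$, choose $w\in Q$ with $cw\ge s(c)$, and define

$$L=J\setminus I,\qquad \epsilon=|I|-w(I)\ge0,\qquad k=s(\mathbf 1_J)-|I|.$$

Note that $k$ is an integer. The inequality $cw\ge s(c)$ reads $w(J)\ge s(\mathbf 1_J)+\epsilon$. Comparing this with (1), and separately subtracting $w(I)$ from both sides, we obtain

$$\epsilon\le\gamma,\qquad w(L)\ge k+2\epsilon.\tag{7}$$

For $j\in L$, maximality of $I$ and (c) give $s(c+e_j)=s(c)$. Since $\|c+e_j\|\le2$, it follows from (1) that

$$w_j\le\theta\qquad\text{for all }j\in L.\tag{8}$$

Since $\epsilon\le\gamma<1-\gamma$, Lemma 3.3 applied to $w$ provides an $x\in F$ equal to one on $I$. If $L$ is empty, then $I=J\neq\emptyset$ and (4) gives $\Gamma\le(n-1)\theta$. So assume that $L$ is nonempty. From $y(J)\le s(\mathbf 1_J)+\gamma$ and $y(I)\ge\theta|I|$ we get

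$$y(L)\le k+\gamma+(1-\theta)|I|\le k+\gamma+\theta|I|.$$

Each coordinate of $y$ outside $J$ is at most $\theta$, so

$$\sum_{j\notin I}y_j\le k+\gamma+\theta(n-|L|).\tag{9}$$

Suppose that $w_i>\gamma+\epsilon$ for some $i\in L$. Then $w(I\cup\{i\})>|I|+\gamma$, and Lemma 3.3 provides a point of $F$ equal to one on $I\cup\{i\}$. By (7) and (8), $k\le\theta|L|$. Hence (4) and (9) give $\Gamma\le\gamma+n\theta-y_i$. This implies (6), because $y_i>\theta$.

Otherwise $w_i\le\gamma+\epsilon$ for all $i\in L$, and (7) gives

$$k\le\gamma|L|+\epsilon(|L|-2).$$

If $|L|\ge2$, the right side is at most $\theta(|L|-1)$ because $\epsilon\le\gamma$. If $|L|=1$, it is less than one, so the integer $k$ is at most zero. In either case $k\le\theta(|L|-1)$. Now (4), applied to $x$, and (9) give (6).

*Case 3: $\gamma\ge\frac12$.* Since $\Gamma>0$, (4) shows that $\mathbf 1\notin F$. By Lemma 3.1(ii), $s(\mathbf 1)\le n-1$. Hence (4) and (1) give

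$$\Gamma\le\mathbf 1y\le n-1+\gamma\le(2n-1)\gamma.\qquad∎$$

The scaling and rounding of costs in Case 1 is a familiar device in the study of Chvátal–Gomory closures; see, for example, Benchetrit, Fiorini, Huynh and Weltge [3].

Theorem 3.4 can be read in two directions. If the surrogate dual never improves on the lagrangian dual by more than $\varepsilon\|c\|$, then neither dual ever has a gap exceeding $(2n-1)\varepsilon\|c\|$. Conversely, a lagrangian gap of $g$ at one normalized cost vector guarantees a surrogate improvement of at least $g/(2n-1)$ at some normalized cost vector, possibly a different one.

The first of the following examples shows that $2n-1$ is best possible for every $n$. The second shows that a factor of order $n$ is still needed when $\gamma$ is at most $1/(n-1)$. In both, $S=\{0,1\}^n$, the system $Ax\le b$ describes the stated polytope $Q$, and $R=Q$. The lagrangian and linear programming bounds therefore coincide.

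**Example 1.** Let $Q$ be the convex hull of $0$ and the points $\mathbf 1-\frac12e_j$ for $j=1,\dots,n$. Every nonzero point of $Q$ has all coordinates positive and has coordinate sum at most $n-\frac12$. Thus $F=\{0\}$ and $\Gamma=n-\frac12$.

Each pair $\{\mathbf 1,\mathbf 1-e_j\}$ is a witness, so

$$s(c)\ge c(\mathbf 1-\tfrac12e_j)-\tfrac12|c_j|\qquad\text{for all }j.$$

Also $s(c)\ge0$. It follows that $\gamma\le\frac12$. Hence $\gamma=\frac12$ and equality holds in Theorem 3.4.

**Example 2.** Let $n=4q+1$ with $q\ge1$, and number the variables $0,1,\dots,4q$. Let $Q$ be the convex hull of $\frac12\mathbf 1$, $e_0$, and all binary vectors with $x_0=0$ and at most $3q$ ones. The binary points of $Q$ are just those listed. For $c=(3q,1,\dots,1)$ we have $p(c)=3q$ and $r(c)=7q/2$, so $\Gamma\ge\frac16$.

We claim that $\gamma\le1/(n-1)$. Given $c$, put $t=\frac12c\mathbf 1$. If $t\le p(c)$, then $\Delta(c)=0$, so assume $r(c)=t>p(c)$. By symmetry assume $c_1\ge\dots\ge c_{4q}$, and let $\sigma_k=c_1+\dots+c_k$. We have $\sigma_{3q}<t$ and $c_0<t$, so $\sigma_{4q}=2t-c_0>t$. Thus $\sigma_{k-1}<t\le\sigma_k$ for some $k>3q$. The ordering gives $\sigma_{4q}\le\frac43\sigma_{3q}$, and therefore

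$$c_0=2t-\sigma_{4q}\ge\tfrac23\sigma_{3q},\qquad c_k\le\frac{\sigma_{3q}}{3q}\le\frac{c_0}{2q}.$$

One of $\sigma_{k-1}$ and $\sigma_k$ is within $c_k/2$ of $t$. So some binary $x$ has $|cx-t|\le\|c\|/(4q)$. Since $\{x,\mathbf 1-x\}$ is a witness, $s(c)\ge t-\|c\|/(4q)$, as claimed.

## 4. Gaps in general integer programs

The binary case rests on identity (2), which singles out any chosen point by a cost vector of norm one. This is no longer possible when the variables take more than two values.

**Definition.** Let $U$ be a positive integer. A feasible problem $(P)$, together with $R$, has *range $U$* if $S=[S]\cap\mathbb Z^n$ and both $S$ and $R$ lie in $[0,U]^n$. Let $C(n,U)$ be the least constant such that $\Gamma\le C(n,U)\,\gamma$ for all problems of range $U$ in $n$ variables.

The condition $S=[S]\cap\mathbb Z^n$ says that $S$ is defined by linear inequalities and integrality requirements. It holds for every subset of $\{0,1\}^n$, so Section 3 shows that $C(n,1)=2n-1$.

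Let $\delta=\delta(n,U)$ be the least positive value of $\operatorname{dist}(z,[T])$, where $z$ is a point and $T$ is a nonempty subset of $\{0,\dots,U\}^n$. Clearly $\delta\le1$. Euclidean distances of this kind have been studied by Deza, Onn, Pokutta and Pournin [6] and by Deza and Pournin [7]. We shall see that $\delta$ governs $C(n,U)$. Put

$$\eta=\frac{\delta}{3n}.$$

The following lemma takes the place of Theorem 3.2.

**Lemma 4.1.** *Consider a problem of range $U$ with $\gamma\le\eta$. Let $c$ be integral and suppose that, for every $j$,*

$$\Delta(c\pm e_j)\le\eta\qquad\text{and}\qquad s(c+e_j)-s(c)=s(c)-s(c-e_j).$$

*Then $s(c)=p(c)$.*

**Proof.** Let $z_j=s(c+e_j)-s(c)$. By (c), $z\in\{0,\dots,U\}^n$. Let $T$ be an optimal witness for $c$ and take $y\in[T]\cap Q$. Since $cy\ge s(c)$, applying (1) to $c\pm e_j$ gives $|y_j-z_j|\le\eta$. Thus $\|y-z\|_1\le\delta/3$.

It follows that $\operatorname{dist}(z,[T])<\delta$, so $z\in[T]$ and $cz\ge s(c)$. It also follows that $\operatorname{dist}(z,Q)+\gamma<\delta$, so $z\in Q$ by Lemma 2.3. As $S=[S]\cap\mathbb Z^n$, we have $z\in F$. Hence $p(c)\ge s(c)$. ∎

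To find a cost vector meeting these conditions, we use a counting argument modeled on the isolating lemma of Mulmuley, Vazirani and Vazirani [15].

**Theorem 4.2.** *For all positive integers $n$ and $U$,*

$$\frac1{\delta(n,U)}\le C(n,U)\le\frac{3n(nU+1)^2}{\delta(n,U)}.$$

*The lower bound holds already for problems with $S=\{0,\dots,U\}^n$ and $R=Q$.*

**Proof.** Put $W=nU$, the $\ell_1$ diameter of $[0,U]^n$.

*Upper bound.* We have $\Gamma\le W$, and by Theorem 2.4 we may assume $\gamma>0$. Let

$$K=W+1,\qquad N=\frac\eta\gamma-\frac K2-1.$$

We claim that

$$N\Gamma\le\eta+\tfrac12WK.\tag{10}$$

This is clear if $N\le0$. So suppose that $N>0$, which implies $\gamma<\eta$. Choose $c^*$ with $\|c^*\|\le1$ and $y\in R$ such that $\Gamma=c^*y-p(c^*)$. For each $j$ choose $K$ consecutive integers within $K/2$ of $Nc_j^*$, and let $B$ be the product of these $n$ sets.

For $c\in B$, the vectors $c$ and $c\pm e_j$ have norm at most $\eta/\gamma$, so $\Delta\le\eta$ at each of them. Since $r$ is convex,

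$$s(c+e_j)-2s(c)+s(c-e_j)\ge r(c+e_j)-2r(c)+r(c-e_j)-2\eta>-1.$$

The left side is therefore a nonnegative integer. Along any line of $B$ in direction $e_j$, the sum of these integers telescopes, and by (c) it is at most $U$. So at most $U$ of them are nonzero.

There are $K^{n-1}$ lines in each of the $n$ directions, and $nUK^{n-1}<K^n$. Hence all $n$ second differences vanish at some $c\in B$. By Lemma 4.1 there is an $x\in F$ with $cx=s(c)$. Consequently

$$N\Gamma\le Nc^*(y-x)\le c(y-x)+\tfrac12K\|y-x\|_1\le\eta+\tfrac12WK,$$

which proves (10). Adding $(K/2+1)\Gamma\le(K/2+1)W$ to (10), we obtain

$$\frac\eta\gamma\,\Gamma\le\eta+W(W+2)\le(W+1)^2.$$

This is the stated upper bound.

*Lower bound.* Let $S=\{0,\dots,U\}^n$, choose $z$ and $T$ with $\operatorname{dist}(z,[T])=\delta$, and fix $w\in T$. For a rational $\varepsilon\in(0,1)$, let $Ax\le b$ describe

$$R=Q=\bigl[\{w\}\cup\{z+\varepsilon(t-z):t\in T\}\bigr].$$

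A linear function that is strictly larger at $z$ than on $T$ is strictly larger at $z$ than on $Q$. So $z\notin Q$. Every point of $Q$ is within distance $\varepsilon W$ of the segment joining $w$ to $z$. For small $\varepsilon$, therefore, $F$ consists of integer points of this segment other than $z$, and it contains $w$. If $c$ is the vector of signs of $z-w$, then $p(c)\le cz-1$ and $r(c)\ge cz-\varepsilon W$. Thus $\Gamma\ge1-\varepsilon W$.

Now let $c$ be any vector with $\|c\|\le1$. Some $t\in T$ has $ct\ge cz-\delta$, and both $\{z,t\}$ and $\{w\}$ are witnesses. Hence

$$s(c)\ge\max\{cw,\ cz-\delta\},\qquad\text{while}\qquad r(c)\le\max\{cw,\ cz+\varepsilon W\}.$$

So $\gamma\le\delta+\varepsilon W$. Letting $\varepsilon\to0$ gives $C(n,U)\ge1/\delta$. ∎

Known estimates now determine the growth of the constant.

**Corollary 4.3.** *We have $C(n,1)=2n-1$ for all $n$, whereas for every fixed $U\ge2$,*

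$$C(n,U)=n^{(1/2+o(1))n}\qquad\text{as }n\to\infty.$$

**Proof.** The first statement is Theorem 3.4 together with Example 1. For the second, Theorem 4.2 reduces the task to estimating $\delta$.

Disjoint lattice polytopes in $[0,U]^n$ are at Euclidean distance at least $U^{1-n}n^{-n/2}$ [7, Theorem 1.2]. The $\ell_1$ distance is no smaller, so $1/\delta\le U^{n-1}n^{n/2}$.

For the other direction, Alon and Vũ [1] proved that there is a nonsingular $n\times n$ matrix $M$ with 0–1 entries whose inverse has an entry of absolute value $n^{(1/2+o(1))n}$. Let $\lambda=M^{-1}e_k$ be the column containing that entry. Let $T$ consist of the columns of $M$, with the $j$th column negated whenever $\lambda_j<0$. These vectors are linearly independent, so $0\notin[T]$. However, $e_k/\|\lambda\|_1\in[T]$. Translation by $\mathbf 1$ places both $0$ and $T$ in $\{0,1,2\}^n$. Hence, for $U\ge2$,

$$1/\delta\ge\|\lambda\|_1\ge n^{(1/2+o(1))n}.\qquad∎$$

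The inference that a weak relaxation leaves the surrogate dual something appreciable to gain thus depends on the variables being binary. For 0–1 programs it holds, for some cost vector, within the factor $2n-1$. With variables in $\{0,1,2\}$, the largest lagrangian gap can be arbitrarily close to one or greater while no normalized cost vector admits a surrogate improvement above $n^{-(1/2-o(1))n}$.

## References

[1] N. Alon and V.H. Vũ, "Anti-Hadamard matrices, coin weighing, threshold gates and indecomposable hypergraphs", *Journal of Combinatorial Theory, Series A* 79 (1997) 133–160.

[2] K. Banerjee, "Generalized lagrange multipliers in dynamic programming", Research Report ORC 71-12, Operations Research Center, University of California, Berkeley (1971).

[3] Y. Benchetrit, S. Fiorini, T. Huynh and S. Weltge, "Characterizing polytopes contained in the 0/1-cube with bounded Chvátal–Gomory rank", arXiv:1611.06593 (2016).

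[4] M. Bodur, A. Del Pia, S.S. Dey, M. Molinaro and S. Pokutta, "Aggregation-based cutting-planes for packing and covering integer programs", *Mathematical Programming* 171 (2018) 331–359.

[5] Y. Crama and J.B. Mazzola, "On the strength of relaxations of multidimensional knapsack problems", *INFOR* 32 (1994) 219–225.

[6] A. Deza, S. Onn, S. Pokutta and L. Pournin, "Kissing polytopes", arXiv:2305.18597 (2023).

[7] A. Deza and L. Pournin, "Flat simplices and kissing polytopes", arXiv:2601.03183 (2026).

[8] T. Dokka, A.N. Letchford and M.H. Mansoor, "Revisiting surrogate relaxation for the multidimensional knapsack problem", *Operations Research Letters* 50 (2022) 674–678.

[9] J. Edmonds and R. Giles, "A min-max relation for submodular functions on graphs", *Annals of Discrete Mathematics* 1 (1977) 185–204.

[10] A.M. Geoffrion, "Lagrangean relaxation for integer programming", *Mathematical Programming Study* 2 (1974) 82–114.

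[11] H.J. Greenberg and W.P. Pierskalla, "Surrogate mathematical programming", *Operations Research* 18 (1970) 924–939.

[12] A.J. Hoffman, "A generalization of max flow–min cut", *Mathematical Programming* 6 (1974) 352–359.

[13] M.H. Karwan and R.L. Rardin, "Some relationships between lagrangian and surrogate duality in integer programming", *Mathematical Programming* 17 (1979) 320–334.

[14] B. Müller, G. Muñoz, M. Gasse, A. Gleixner, A. Lodi and F. Serrano, "On generalized surrogate duality in mixed-integer nonlinear programming", arXiv:1912.00356 (2019).

[15] K. Mulmuley, U.V. Vazirani and V.V. Vazirani, "Matching is as easy as matrix inversion", *Combinatorica* 7 (1987) 105–113.

[16] J.B. Orlin, A.P. Punnen and A.S. Schulz, "Integer programming: optimization and evaluation are equivalent", in: *Algorithms and Data Structures, WADS 2009* (Springer, Berlin, 2009) 519–529.
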